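\documentclass[11pt,a4paper,oneside,reqno]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{As}[Thm]{Assumption}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Ex}[Thm]{Example}

\newcommand{\R}{\mathbf{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Let}{\coloneqq}
\newcommand{\tr}{^{\top}}
\newcommand{\opt}{_\star}
\newcommand{\Trc}{\operatorname{tr}}
\newcommand{\vc}{\operatorname{vec}}
\newcommand{\Ks}{\mathcal{K}_{\mathrm{s}}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\vD}{v^{\mathrm{D}}}
\newcommand{\dC}{\partial_{\mathrm{C}}}
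\newcommand{\Htwo}{\mathcal{H}_2}

\title[A sharp threshold for distributionally robust $\Htwo$ synthesis]{A Sharp Threshold for the Benign Geometry of Distributionally Robust $\Htwo$ Synthesis\\ with Random System Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider state-feedback $\Htwo$ synthesis for discrete-time linear systems whose matrices are random and have an ambiguous distribution.
The noise enters through any number of independent blocks, and the covariance of each block lies in a Schatten-$r$ ball.
We show that the Frobenius ball, $r=2$, is an exact threshold.
For $r\geq2$, at every radius and without nondegeneracy assumptions, every Clarke stationary gain is globally optimal.
Such a gain and one Gaussian law form a saddle point against all causal controllers and all nonstationary sequences of laws.
Moreover, the minimax equality always holds.
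In particular, if each model in the ambiguity set can be stabilized, then a single static gain stabilizes all of them.
For every $r<2$, and also for Kullback--Leibler and Wasserstein-2 balls, there are plants with spurious local minima, there are plants whose models can be stabilized separately but not simultaneously, and deciding robust stability is NP-hard.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A feedback controller has to cope with an inexact model as well as with exogenous noise.
The two difficulties differ in kind: additive noise degrades the performance of a linear system, whereas errors in the system matrices can destabilize it.

For additive noise, the theory of direct optimization over the controller is well developed.
The cost of the linear quadratic regulator (LQR) is gradient dominated~\cite{Fazel}, and the full-order linear quadratic Gaussian cost has no spurious local minima~\cite{ZhengTang}.
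Distributionally robust (DR) versions admit saddle points and convex reformulations~\cite{Taskesen,Gramlich}.
Our starting point is the work of Sharifi Kolarijani, Mohajerin Esfahani, Keviczky, and Sharifi Kolarijani~\cite{source}.
They prove, without the usual regularity conditions, that Clarke stationary gains of the DR $\Htwo$ problem with i.i.d.\ additive noise are globally optimal.
They also prove that every nominally optimal gain is already DR-optimal.
Hence the spectral, Frobenius, Kullback--Leibler (KL), and Wasserstein-2 (W2) ambiguity sets all share an optimal controller.
Uncertainty in the system matrices, where ambiguity does affect the design, is among the extensions that they leave open.

Systems with i.i.d.\ random matrices, or multiplicative noise, are a classical model of such uncertainty~\cite{Wonham,DeKoning}.
When the law is known, the regular LQR cost is again gradient dominated~\cite{Gravell}.
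The DR problem is studied in~\cite{Coppens1,Coppens2}.
It is solved exactly there when the admissible second moments have a greatest element in the Loewner order, since that element is then the worst case for every gain.
Without a greatest element, the situation looks unfavorable.
The cost is not concave in the covariance, so neither the standard minimax theorems nor the argument of~\cite{source}, which uses linearity in the covariance, can be applied.
Dynamic programming is not available either, because the adversary must fix the law without seeing the state.
For Markov decision processes such ambiguity is called non-rectangular, and even evaluating a policy is NP-hard in general~\cite{Wiesemann}; see~\cite{LiKuhnSutter,Kumar} for algorithms and special cases.
Robustness analysis for constant structured uncertainty is NP-hard as well~\cite{Braatz}.

Two lines of work suggest that positivity can help with \emph{analysis}.
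For positive and cone-preserving systems, the static gain governs robustness~\cite{Tanaka,Colombino}.
Also, induced norms of nonnegative matrices and of completely positive maps can be computed efficiently in the non-hypercontractive range of exponents, while some norms outside that range are NP-hard~\cite{Boyd,Bhaskara,Kochanowski}.
We draw on both ideas.
Neither describes the landscape of the synthesis problem or says whether a robust gain exists.

In this paper, the covariance of each noise block ranges over a Schatten-$r$ ball, and we determine for which $r$ the DR synthesis problem is benign.
This family contains the spectral ball ($r=\infty$), the Frobenius ball ($r=2$), and the trace ball ($r=1$), which is a limit of KL and W2 balls.
The \textbf{main contributions} are as follows.
\begin{itemize}[leftmargin=*]
\item \textbf{Benign geometry for $r\geq2$:}
Each Clarke subgradient of the DR cost is the gradient for a \emph{single} worst-case model (Proposition~\ref{prop:clarke}).
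As a result, stationarity is equivalent to global optimality, for any number of blocks, any radii, and arbitrary plant data (Theorem~\ref{thm:stationary}).
For regular data, the DR cost is continuously differentiable and gradient dominated (Corollary~\ref{cor:regular}).

\item \textbf{Minimax theorem and simultaneous stabilization for $r\geq2$:}
The optimal DR cost equals the optimal cost of the least favorable known model.
In particular, models that can be stabilized separately can be stabilized by one gain (Theorem~\ref{thm:minimax}).
The controller gains nothing from memory or adaptation, and the adversary gains nothing from changing the law over time (Theorem~\ref{thm:nonstationary}).

\item \textbf{Sharpness, and failure of KL and W2 ambiguity:}
For $r\geq2$, stability and performance of a gain are certified exactly by convex programs (Proposition~\ref{prop:certificate}).
For each $r<2$, and for KL and W2 balls, benign geometry and simultaneous stabilization both fail, and certification is NP-hard (Theorems~\ref{thm:negative} and~\ref{thm:KLW2}).
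\end{itemize}

Section~\ref{sec:known} introduces the model and treats known covariances.
Section~\ref{sec:DR} contains the results for $r\geq2$.
Section~\ref{sec:specific} derives the certificates and the negative results.
Section~\ref{sec:final} discusses limitations, and Appendix~\ref{app} proves two auxiliary lemmas.

\medskip
\noindent\textbf{Notations.}
We write $\langle M,N\rangle=\Trc(M\tr N)$, $\otimes$ for the Kronecker product, $\vc$ for column stacking, and $\rho$ for the spectral radius.
For symmetric $M$, we set $|M|=(M^2)^{1/2}$, and the Schatten norm $\|M\|_r$ is the $\ell_r$ norm of the eigenvalues.
Its dual norm is $\|\cdot\|_{r'}$, where $1/r+1/r'=1$, and $\|M\otimes N\|_r=\|M\|_r\|N\|_r$.
The Frobenius norm is $\|\cdot\|_F$, and inequalities between vectors are entrywise.
For a linear map $\TT$ between spaces of symmetric matrices, the adjoint $\TT^*$ and the norm $\|\TT\|$ refer to the Frobenius inner product.
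The map is \emph{completely positive} (CP) if $\TT(V)=\sum_kJ_kVJ_k\tr$ for some matrices $J_k$.
In that case,
\begin{equation}\label{eq:choi}
\langle U,\TT(V)\rangle=\Big\langle\sum\nolimits_k\vc(J_k\tr)\vc(J_k\tr)\tr,\ U\otimes V\Big\rangle
\end{equation}
is a Loewner-monotone linear function of $U\otimes V$.
We use the following Perron--Frobenius facts for a CP map $\LL$ of a space into itself~\cite[Ch.~1]{Berman}.
The number $\rho(\LL)$ is an eigenvalue with a positive semidefinite eigenvector, and it does not decrease when a CP map is added to $\LL$.
If $\LL(Y)\succeq Y$ for some nonzero $Y\succeq0$, then $\rho(\LL)\geq1$.
If $\LL(Y)\prec Y$ for some $Y\succ0$, then $\rho(\LL)<1$.

\section{$\Htwo$ synthesis with known covariances}\label{sec:known}

This section sets up the model and records what we need about a single, known distribution.
The arguments are adaptations of those in~\cite{Gravell,source}.

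\subsection{$\Htwo$ cost with random system matrices}

Consider the system with state $x_t\in\R^n$, input $u_t\in\R^m$, and $x_0=0$, given by
\begin{equation}\label{eq:system}
x_{t+1}=Ax_t+Bu_t+\sum_{i=1}^{\ell}E_i\,\Omega_{i,t}\,(h_i+F_ix_t+G_iu_t),\qquad z_t=Cx_t+Du_t.
\end{equation}
The random matrices $\Omega_{i,t}\in\R^{p_i\times d_i}$ are mutually independent and have zero mean, and $\vc\Omega_{i,t}$ has covariance $\Sigma_i\succeq0$.
We call $\Sigma=(\Sigma_1,\dots,\Sigma_\ell)$ a \emph{model}.
Each block $i$ is either \emph{additive} ($d_i=1$, $h_i=1$, $F_i=0$, $G_i=0$) or \emph{multiplicative} ($h_i=0$).
One additive block gives the setting of~\cite{source}.
The multiplicative blocks turn $[A\ \ B]$ into the random matrix $[A\ \ B]+\sum_iE_i\Omega_{i,t}[F_i\ \ G_i]$.

For a symmetric matrix $\Delta$ of size $p_id_i$, define the map $\Phi_\Delta$ by
\begin{equation}\label{eq:Phi}
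\langle M,\Phi_\Delta(Z)\rangle=\langle\Delta,Z\otimes M\rangle\quad\text{for all symmetric $Z\in\R^{d_i\times d_i}$, $M\in\R^{p_i\times p_i}$}.
\end{equation}
Then $\Phi_{\Sigma_i}(Z)=\EE[\Omega_{i,t}Z\Omega_{i,t}\tr]$ is CP, and $\Phi_{U\otimes V}(Z)=\langle U,Z\rangle V$.
For a gain $K\in\R^{m\times n}$, put $A_K=A+BK$, $C_K=C+DK$, and $F_{i,K}=F_i+G_iK$.
Under $u_t=Kx_t$, the matrix $Y_t=\EE[x_tx_t\tr]$ satisfies $Y_{t+1}=\LL_{K,\Sigma}(Y_t)+W_\Sigma$, where
\[
\LL_{K,\Sigma}(Y)\Let A_KYA_K\tr+\sum_iE_i\Phi_{\Sigma_i}(F_{i,K}YF_{i,K}\tr)E_i\tr,\qquad
W_\Sigma\Let\sum_iE_i\Phi_{\Sigma_i}(h_ih_i\tr)E_i\tr.
\]
We say that $K$ \emph{stabilizes} $\Sigma$ if $\rho(\LL_{K,\Sigma})<1$, which is mean-square stability.
A gain that stabilizes $\Sigma$ stabilizes every model that is blockwise smaller in the Loewner order.
If $K$ stabilizes $\Sigma$, the Gramians and the $\Htwo$ cost are
\begin{gather*}
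Y_{K,\Sigma}\Let(I-\LL_{K,\Sigma})^{-1}(W_\Sigma),\qquad X_{K,\Sigma}\Let(I-\LL_{K,\Sigma}^*)^{-1}(C_K\tr C_K),\\
v(K,\Sigma)\Let\lim_{t\to\infty}\EE\|z_t\|^2=\langle C_K\tr C_K,Y_{K,\Sigma}\rangle=\langle X_{K,\Sigma},W_\Sigma\rangle.
\end{gather*}
Otherwise we set $v(K,\Sigma)=\infty$.
The function $v$ is rational on the open set where it is finite, so it is upper semicontinuous.
If $W_\Sigma\succ0$ and $C_K\tr C_K\succ0$, then
\begin{equation}\label{eq:series}
v(K,\Sigma)=\sum\nolimits_{k\geq0}\big\langle C_K\tr C_K,\LL_{K,\Sigma}^k(W_\Sigma)\big\rangle
\end{equation}
whether or not $K$ stabilizes $\Sigma$, because convergence of the series forces $\LL_{K,\Sigma}^k\to0$.
On the set of such pairs $(K,\Sigma)$, the cost is therefore also lower semicontinuous.

\begin{Lem}[Regularity of $v$]\label{lem:gradient}
Let $K$ stabilize $\Sigma$. Put $X=X_{K,\Sigma}$, $N_i=\Phi_{\Sigma_i}^*(E_i\tr XE_i)$, and
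\[
S\Let B\tr XA_K+D\tr C_K+\sum\nolimits_iG_i\tr N_iF_{i,K},\qquad R\Let B\tr XB+D\tr D+\sum\nolimits_iG_i\tr N_iG_i.
\]
If $K+\Delta$ also stabilizes $\Sigma$, then
\begin{equation}\label{eq:difference}
v(K+\Delta,\Sigma)-v(K,\Sigma)=\big\langle Y_{K+\Delta,\Sigma},\ \Delta\tr S+S\tr\Delta+\Delta\tr R\Delta\big\rangle.
\end{equation}
In particular, $\nabla_Kv(K,\Sigma)=2SY_{K,\Sigma}$.
\end{Lem}

\begin{proof}
Expanding in $\Delta$ and using $X=\LL^*_{K,\Sigma}(X)+C_K\tr C_K$, we get
\[
C_{K+\Delta}\tr C_{K+\Delta}+\LL_{K+\Delta,\Sigma}^*(X)-X=\Delta\tr S+S\tr\Delta+\Delta\tr R\Delta.
\]
The inner product of the left-hand side with $Y_{K+\Delta,\Sigma}$ equals $v(K+\Delta,\Sigma)-\langle X,W_\Sigma\rangle$.
\end{proof}

\subsection{Properties of $\Htwo$-optimal solution}

By a \emph{causal controller} we mean an input sequence with two properties: $u_t$ is a square-integrable function of the noise before time $t$ and of an independent random seed, and $\sup_t\EE\|x_t\|^2<\infty$.
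This includes nonlinear and adaptive controllers, as well as controllers that know the law of the noise.

\begin{Lem}[Stationarity and optimality for $v$]\label{lem:known}
Let $K$ stabilize $\Sigma$ and satisfy $\nabla_Kv(K,\Sigma)=0$.
Let $z^\star$ be the output under $K$, and let $z$ be the output under a causal controller, both driven by the same noise with covariances $\Sigma$.
Then
\[
\liminf_{N\to\infty}\frac1N\sum_{t<N}\EE\|z_t\|^2=v(K,\Sigma)+\liminf_{N\to\infty}\frac1N\sum_{t<N}\EE\|z_t-z_t^\star\|^2.
\]
In particular, $K$ minimizes $v(\cdot,\Sigma)$.
\end{Lem}

\begin{proof}
We follow the orthogonality argument of~\cite[Thm.~2.3]{source}.
Let $x^\star$ be the state under $K$.
Since $SY_{K,\Sigma}=0$ and $\EE[x_t^\star(x_t^\star)\tr]\preceq Y_{K,\Sigma}$, we have $Sx_t^\star=0$ almost surely.
Put $y_t=x_t-x_t^\star$ and $\nu_t=u_t-Kx_t$. Then $y_0=0$ and
\[
y_{t+1}=A_Ky_t+B\nu_t+\sum\nolimits_iE_i\Omega_{i,t}(F_{i,K}y_t+G_i\nu_t),\qquad z_t-z_t^\star=C_Ky_t+D\nu_t.
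\]
Take the expectation over the noise at time $t$.
No term containing $h_i$ survives, because each block has either $h_i=0$ or $F_i=0$, $G_i=0$.
The equation for $X$ then gives
\[
\EE[y_{t+1}\tr Xx_{t+1}^\star]+\EE[(z_t-z_t^\star)\tr z_t^\star]=\EE[y_t\tr Xx_t^\star]+\EE[\nu_t\tr Sx_t^\star]=\EE[y_t\tr Xx_t^\star].
\]
Thus $\sum_{t<N}\EE[(z_t-z_t^\star)\tr z_t^\star]=-\EE[y_N\tr Xx_N^\star]$ is bounded in $N$.
The claim follows by expanding $\|z_t^\star+(z_t-z_t^\star)\|^2$.
\end{proof}

\begin{Rem}[Unknown mean dynamics]
Consider $x_{t+1}=A_tx_t+B_tu_t+w_t$, where $w_t$ is zero-mean and independent of $(A_t,B_t)$.
This is~\eqref{eq:system} with $A=0$, $B=0$, and one multiplicative block $\Omega_{1,t}=[A_t\ \ B_t]$.
In this case, none of the computations above uses $\EE\,\Omega_{1,t}=0$, provided that $\Sigma_1$ denotes the raw second moment.
The results of Section~\ref{sec:DR} therefore also cover ambiguity in the raw second moment of $[A_t\ \ B_t]$, with the mean left unspecified.
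\end{Rem}

\section{Distributionally robust $\Htwo$ synthesis}\label{sec:DR}

We now let the model vary.
We first reduce the adversary to Kronecker perturbations, and then show that such perturbations can be averaged when the exponents are at least two.
Averaging takes the place of concavity in all the main results.

\subsection{DR $\Htwo$ cost}

Fix nominal covariances $\Sigma_i^0\succeq0$, radii $\epsilon_i\geq0$, and exponents $r_i\in[1,\infty]$.
The ambiguity set consists of all zero-mean laws whose covariances lie in
\[
\CC\Let\big\{\Sigma\ :\ \Sigma_i\succeq0,\ \|\Sigma_i-\Sigma_i^0\|_{r_i}\leq\epsilon_i\ \text{ for all }i\big\}.
\]
Let $\Ks$ be the set of gains that stabilize every $\Sigma\in\CC$.
The DR $\Htwo$ problem is
\begin{equation}\label{eq:DR}
\vD\opt\Let\inf_{K}\Big\{\vD(K)\Let\sup_{\Sigma\in\CC}v(K,\Sigma)\Big\}.
\end{equation}
Since $\CC$ is compact, $\Ks$ is open and $\vD$ is finite exactly on $\Ks$.
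In contrast to the additive case, a nominal design does not solve~\eqref{eq:DR}.

\begin{Ex}[The nominal gain need not be robust]
Let $x_{t+1}=x_t+(1+\Omega_t)u_t+w_t$ and $z_t=x_t$.
Suppose that $w_t$ has unit variance, and that the variance of $\Omega_t$ lies in $[0,1]$ with nominal value $0$.
Then $\Ks=(-1,0)$ and $\vD(K)=1/(1-(1+K)^2-K^2)$.
The DR-optimal gain is $-1/2$, whereas the nominally optimal gain $-1$ has infinite DR cost.
\end{Ex}

Let $\II\Let\{i:\epsilon_i>0\}$.
A \emph{profile} is a tuple $\pi=(U_i,V_i)_{i\in\II}$ of positive semidefinite matrices of sizes $d_i$ and $p_i$ such that $\|U_i\|_{r_i}\leq1$ and $\|V_i\|_{r_i}\leq1$.
The profiles form a compact set $\UU$.
Each profile defines a model $\Sigma^\pi\in\CC$ by
\[
\Sigma_i^\pi\Let\Sigma_i^0+\epsilon_i\,U_i\otimes V_i\quad(i\in\II),\qquad\Sigma_i^\pi\Let\Sigma_i^0\quad(i\notin\II).
\]
Suppose that $K$ stabilizes $\Sigma^0$.
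Suppressing the dependence on $K$, we write $\LL_0=\LL_{K,\Sigma^0}$ and, for $i,j\in\II$,
\begin{gather*}
Z_i\Let h_ih_i\tr+F_{i,K}Y_{K,\Sigma^0}F_{i,K}\tr,\qquad M_j\Let E_j\tr X_{K,\Sigma^0}E_j,\\
\TT_{ij}(V)\Let F_{i,K}\big[(I-\LL_0)^{-1}(E_jVE_j\tr)\big]F_{i,K}\tr.
\end{gather*}
The matrices $M_j$ are the compressed observability Gramians of~\cite{source}.
The CP maps $\TT_{ij}$ describe how noise injected in block $j$ returns to block $i$; compare the loop gain operator of~\cite{Bamieh}.
To a profile we attach the nonnegative vectors $b^\pi,c^\pi$ and the nonnegative matrix $H^\pi$ with entries
\begin{equation}\label{eq:bcH}
b_i^\pi\Let\langle U_i,Z_i\rangle,\qquad c_j^\pi\Let\epsilon_j\langle M_j,V_j\rangle,\qquad H_{ij}^\pi\Let\epsilon_j\langle U_i,\TT_{ij}(V_j)\rangle.
\end{equation}

\begin{Lem}[Kronecker models suffice]\label{lem:kronecker}
For arbitrary exponents $r_i\in[1,\infty]$, the following hold.
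\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $K$ stabilizes $\Sigma^\pi$ if and only if $K$ stabilizes $\Sigma^0$ and $\rho(H^\pi)<1$. In that case,
\begin{equation}\label{eq:phi}
v(K,\Sigma^\pi)=v(K,\Sigma^0)+\varphi(\pi),\qquad\varphi(\pi)\Let(c^\pi)\tr(I-H^\pi)^{-1}b^\pi.
\end{equation}
\item $K\in\Ks$ if and only if $K$ stabilizes every $\Sigma^\pi$, and $\vD(K)=\max_{\pi\in\UU}v(K,\Sigma^\pi)$ for all $K$.
\end{enumerate}
\end{Lem}

\begin{proof}
(a) Since $\Sigma^\pi\succeq\Sigma^0$, we may assume that $K$ stabilizes $\Sigma^0$.
We have $\LL_{K,\Sigma^\pi}=\LL_0+\mathcal{E}\mathcal{F}$, where $\mathcal{F}(Y)_i=\langle U_i,F_{i,K}YF_{i,K}\tr\rangle$ and $\mathcal{E}(a)=\sum_j\epsilon_ja_jE_jV_jE_j\tr$.
As $H^\pi=\mathcal{F}(I-\LL_0)^{-1}\mathcal{E}$,
\[
\det(I-\LL_0-s\mathcal{E}\mathcal{F})=\det(I-\LL_0)\det(I-sH^\pi),\qquad s\in[0,1].
\]
The spectral radii of $\LL_0+s\mathcal{E}\mathcal{F}$ and of $sH^\pi$ are eigenvalues.
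They are continuous and nondecreasing in $s$, and are less than one at $s=0$.
Hence each is less than one at $s=1$ exactly when this determinant has no zero in $[0,1]$.

In the stable case, let $Y=Y_{K,\Sigma^\pi}$ and $a_i=\langle U_i,h_ih_i\tr+F_{i,K}YF_{i,K}\tr\rangle$.
Then $Y=Y_{K,\Sigma^0}+(I-\LL_0)^{-1}\mathcal{E}(a)$.
It follows that $a=b^\pi+H^\pi a$ and $v(K,\Sigma^\pi)=v(K,\Sigma^0)+(c^\pi)\tr a$.

(b) We claim that, for each $\Sigma\in\CC$ and all matrices $\tilde Z_i\succeq0$, some profile $\pi$ satisfies
\begin{equation}\label{eq:domination}
\Phi_{\Sigma_i}(\tilde Z_i)\preceq\Phi_{\Sigma_i^\pi}(\tilde Z_i)\quad\text{for all }i.
\end{equation}
Let $\Delta_i=\Sigma_i-\Sigma_i^0$.
By~\eqref{eq:Phi} and norm duality, $\|\Phi_{\Delta_i}(\tilde Z_i)\|_{r_i}\leq\epsilon_i\|\tilde Z_i\|_{r_i'}$.
Choose $U_i\succeq0$ of unit norm with $\langle U_i,\tilde Z_i\rangle=\|\tilde Z_i\|_{r_i'}$.
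Let $V_i=|\Phi_{\Delta_i}(\tilde Z_i)|/(\epsilon_i\|\tilde Z_i\|_{r_i'})$, or $V_i=0$ if $\tilde Z_i=0$.
This gives~\eqref{eq:domination}.

Now suppose that $K$ stabilizes every $\Sigma^\pi$, and let $\Sigma\in\CC$.
If $K$ did not stabilize $\Sigma$, some nonzero $Y\succeq0$ would satisfy $\LL_{K,\Sigma}(Y)\succeq Y$.
Applying~\eqref{eq:domination} to $\tilde Z_i=F_{i,K}YF_{i,K}\tr$ would give $\LL_{K,\Sigma^\pi}(Y)\succeq Y$, a contradiction.
So $K\in\Ks$.
Next, apply~\eqref{eq:domination} to $\tilde Z_i=h_ih_i\tr+F_{i,K}Y_{K,\Sigma}F_{i,K}\tr$.
This yields $Y_{K,\Sigma}\preceq\LL_{K,\Sigma^\pi}(Y_{K,\Sigma})+W_{\Sigma^\pi}$.
Hence $Y_{K,\Sigma}\preceq Y_{K,\Sigma^\pi}$ and $v(K,\Sigma)\leq v(K,\Sigma^\pi)$.
The converse statements hold because $\Sigma^\pi\in\CC$.
\end{proof}

Each $U_i\otimes V_i$ perturbs the second-moment dynamics by an operator of rank one, much like the worst-case kernels in~\cite{Kumar}.
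The maximization of $\varphi$ is still not a concave problem.

\subsection{Regularity of the DR cost}

The rest of this section relies on the following condition.

\begin{As}[Exponents]\label{as:r}
$r_i\geq2$ for all $i\in\II$.
\end{As}

Our tool is a Cauchy--Schwarz inequality for Kronecker products.
It is equivalent to the concavity theorem of Wigner and Yanase~\cite{WignerYanase}, later generalized by Lieb~\cite{Lieb} and Ando~\cite{Ando}.
We include the short proof.

\begin{Lem}[Kronecker Cauchy--Schwarz]\label{lem:CS}
For finitely many matrices $P_t\succeq0$ and $Q_t\succeq0$,
\[
\sum\nolimits_tP_t\otimes Q_t\preceq\Big(\sum\nolimits_tP_t^2\Big)^{1/2}\otimes\Big(\sum\nolimits_tQ_t^2\Big)^{1/2}.
\]
\end{Lem}

\begin{proof}
Denote the left-hand side by $\mathsf S$.
For $\delta>0$, let $\mathsf P=(\delta I+\sum_tP_t^2)^{1/2}\otimes I$ and $\mathsf Q=I\otimes(\delta I+\sum_tQ_t^2)^{1/2}$.
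For all vectors $x,y$,
\[
|x\tr\mathsf Sy|\leq\sum\nolimits_t\|(P_t\otimes I)x\|\,\|(I\otimes Q_t)y\|\leq\|\mathsf Px\|\,\|\mathsf Qy\|.
\]
So $\mathsf P^{-1}\mathsf S\mathsf Q^{-1}$ is a contraction.
Since $\mathsf P$ and $\mathsf Q$ commute, this matrix is similar to the symmetric matrix $(\mathsf P\mathsf Q)^{-1/2}\mathsf S(\mathsf P\mathsf Q)^{-1/2}$.
Therefore $\mathsf S\preceq\mathsf P\mathsf Q$, and we let $\delta\downarrow0$.
\end{proof}

\begin{Lem}[Quadratic mean of profiles]\label{lem:mean}
Let Assumption~\ref{as:r} hold.
For $0\leq t<N$, let $(U_{i,t},V_{i,t})_{i\in\II}$ be a profile and let $a_{i,t}\geq0$.
Put $P_{i,t}=a_{i,t}U_{i,t}$ and $Q_{i,t}=a_{i,t}V_{i,t}$, and define
\[
\bar a_i=\Big(\frac1N\sum_ta_{i,t}^2\Big)^{1/2},\qquad
\bar a_i\bar U_i=\Big(\frac1N\sum_tP_{i,t}^2\Big)^{1/2},\qquad
\bar a_i\bar V_i=\Big(\frac1N\sum_tQ_{i,t}^2\Big)^{1/2},
\]
with $\bar U_i=0$ and $\bar V_i=0$ if $\bar a_i=0$.
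Then $\bar\pi=(\bar U_i,\bar V_i)_{i\in\II}$ is a profile.
Moreover, for all $i,j\in\II$ and $k\geq0$,
\begin{equation}\label{eq:mean}
\frac1N\sum_tP_{i,t}\preceq\bar a_i\bar U_i,\quad\ 
\frac1N\sum_tQ_{j,t}\preceq\bar a_j\bar V_j,\quad\ 
\frac1N\sum_{k\leq t<N}P_{i,t}\otimes Q_{j,t-k}\preceq\bar a_i\bar a_j\,\bar U_i\otimes\bar V_j.
\end{equation}
\end{Lem}

\begin{proof}
Since $r_i/2\geq1$, the triangle inequality for $\|\cdot\|_{r_i/2}$ gives
\[
\bar a_i^2\|\bar U_i\|_{r_i}^2=\Big\|\frac1N\sum\nolimits_tP_{i,t}^2\Big\|_{r_i/2}\leq\frac1N\sum\nolimits_ta_{i,t}^2\|U_{i,t}\|_{r_i}^2\leq\bar a_i^2,
\]
and the same holds for $\bar V_i$.
The last inequality in~\eqref{eq:mean} is Lemma~\ref{lem:CS} for the two shifted sequences, padded with zeros.
The first two are Lemma~\ref{lem:CS} with one of the sequences equal to the scalar $1$.
\end{proof}

The triangle inequality in this proof is the source of the threshold $r=2$.
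Observe also that $\Sigma^{\bar\pi}$ is in general not a convex combination of the models that were averaged.

\begin{Lem}[Unique worst case]\label{lem:unique}
Let Assumption~\ref{as:r} hold.
Define $\varphi$ by~\eqref{eq:bcH} and~\eqref{eq:phi} from arbitrary matrices $Z_i\succ0$, $M_i\succ0$ and arbitrary CP maps $\TT_{ij}$ such that $\rho(H^\pi)<1$ for all $\pi\in\UU$.
Then $\varphi$ has exactly one maximizer in $\UU$, and this maximizer satisfies $\|U_i\|_{r_i}=\|V_i\|_{r_i}=1$ for all $i\in\II$.
\end{Lem}

\begin{proof}
Every term of $\varphi=\sum_{k\geq0}c\tr H^kb$ is Loewner-nondecreasing in each $U_i$ and $V_i$.
If $U_i$ or $V_i$ has norm less than one, rescale both to unit norm, replacing a zero matrix by any positive semidefinite matrix of unit norm.
This strictly increases $c_ib_i$.
So every maximizer has unit norms.

Let $\pi_0$ and $\pi_1$ be maximizers, with value $\gamma$.
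For $t\in\{0,1\}$, let $a_t=(I-H^{\pi_t})^{-1}b^{\pi_t}$, whose entries $a_{i,t}$ are positive.
Apply Lemma~\ref{lem:mean} with $N=2$, and write $\bar b,\bar c,\bar H$ for the data~\eqref{eq:bcH} of $\bar\pi$.
Multiply the $i$-th row of $a_t=b^{\pi_t}+H^{\pi_t}a_t$ by $a_{i,t}$ and average over $t$.
By~\eqref{eq:choi} and~\eqref{eq:mean},
\begin{align}
\bar a_i^2&=\frac12\sum_t\Big(\langle P_{i,t},Z_i\rangle+\sum_j\epsilon_j\langle P_{i,t},\TT_{ij}(Q_{j,t})\rangle\Big)\leq\bar a_i(\bar b+\bar H\bar a)_i,\label{eq:u1}\\
\gamma&=\frac12\sum_t\sum_j\epsilon_j\langle M_j,Q_{j,t}\rangle\leq\bar c\tr\bar a.\label{eq:u2}
\end{align}
Thus $e\Let\bar b+\bar H\bar a-\bar a\geq0$, and
\[
\gamma\geq\varphi(\bar\pi)=\bar c\tr\bar a+\bar c\tr(I-\bar H)^{-1}e\geq\gamma+\bar c\tr e.
\]
All entries of $\bar c$ are positive, since $M_j\succ0$ and $\bar V_j\neq0$.
Hence~\eqref{eq:u1} and~\eqref{eq:u2} are equalities.
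As $Z_i\succ0$, equality in~\eqref{eq:u1} forces $(P_{i,0}+P_{i,1})/2=\bar a_i\bar U_i$.
Squaring this identity gives $(P_{i,0}-P_{i,1})^2=0$, so $P_{i,0}=P_{i,1}$.
In the same way, \eqref{eq:u2} gives $Q_{i,0}=Q_{i,1}$.
Finally, $a_{i,t}=\|P_{i,t}\|_{r_i}$, and therefore $\pi_0=\pi_1$.
\end{proof}

For $K\in\Ks$, let $\UU_K\Let\{\pi\in\UU:v(K,\Sigma^\pi)=\vD(K)\}$ be the set of \emph{active} profiles.
The next result allows $Z_i$ and $M_i$ to be singular.

\begin{Prop}[Regularity of $\vD$]\label{prop:clarke}
Let Assumption~\ref{as:r} hold.
Then $\vD$ is locally Lipschitz and Clarke regular on $\Ks$, with Clarke subdifferential
\begin{equation}\label{eq:subdiff}
\dC\vD(K)=\big\{\nabla_Kv(K,\Sigma^\pi)\ :\ \pi\in\UU_K\big\}.
\end{equation}
\end{Prop}

\begin{proof}
We use the following standard fact~\cite[Thm.~10.31]{RW}.
Consider the maximum, over a compact index set, of functions whose values and gradients are jointly continuous.
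This maximum is locally Lipschitz and regular, and its subdifferential is the convex hull of the active gradients.
It is continuously differentiable on any open set where that hull is a singleton.
By Lemma~\ref{lem:kronecker}(b), it thus remains to show that every $g$ in the convex hull of the right-hand side of~\eqref{eq:subdiff} belongs to the right-hand side itself.

For $\delta\in[0,1]$, let $f_\delta(K,\pi)$ be $v(K,\Sigma^0)+\varphi(\pi)$, where $\varphi$ is computed with $Z_i+\delta I$ and $M_i+\delta I$ in place of $Z_i$ and $M_i$.
The matrix $H^\pi$ is unchanged.
So $f_\delta$ and its first two derivatives in $K$ are jointly continuous in $(\delta,K,\pi)\in[0,1]\times\Ks\times\UU$.
Put $\hat f_\delta(K)=\max_\pi f_\delta(K,\pi)$, so that $\hat f_0=\vD$.
For $\delta>0$, Lemma~\ref{lem:unique} shows that the maximizer is unique.
Hence $\hat f_\delta$ is differentiable, and its gradient is $\nabla_Kf_\delta$ evaluated at that maximizer.

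Take a closed ball $\mathcal B\subset\Ks$ centered at $K$.
By Taylor's theorem, there is $\mu\geq0$ such that
\[
\vD(K')\geq\vD(K)+\langle g,K'-K\rangle-\mu\|K'-K\|_F^2,\qquad K'\in\mathcal B.
\]
Indeed, this holds with a common $\mu$ for all active gradients, and hence for their convex combinations.
Let $K_\delta$ minimize $\hat f_\delta(K')-\langle g,K'\rangle+(\mu+1)\|K'-K\|_F^2$ over $K'\in\mathcal B$.
For $\delta=0$ the only minimizer is $K$, and $\hat f_\delta\to\vD$ uniformly on $\mathcal B$.
Therefore $K_\delta\to K$ as $\delta\downarrow0$.
For small $\delta>0$, the point $K_\delta$ is interior to $\mathcal B$, so
\[
\nabla_Kf_\delta(K_\delta,\pi_\delta)=g-2(\mu+1)(K_\delta-K),
\]
where $\pi_\delta$ maximizes $f_\delta(K_\delta,\cdot)$.
Any accumulation point $\pi$ of $\pi_\delta$ then belongs to $\UU_K$ and satisfies $\nabla_Kv(K,\Sigma^\pi)=g$.
\end{proof}

The content of~\eqref{eq:subdiff} is the absence of a convex hull.
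For additive noise, this is immediate from linearity in the covariance~\cite[Prop.~3.5]{source}.
Here it rules out gains that are stationary only because they balance several competing worst-case models.

\subsection{Properties of DR $\Htwo$-optimal solution}

We can now prove the first main result.

\begin{Thm}[Stationarity and optimality for $\vD$]\label{thm:stationary}
Let Assumption~\ref{as:r} hold. For $K\opt\in\Ks$, the following are equivalent.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $0\in\dC\vD(K\opt)$.
\item $K\opt$ solves the DR $\Htwo$ problem~\eqref{eq:DR}.
\item There is a profile $\pi$ such that $\Sigma\opt\Let\Sigma^{\pi}$ satisfies
\begin{equation}\label{eq:saddle}
v(K\opt,\Sigma)\leq v(K\opt,\Sigma\opt)\leq v(K,\Sigma\opt)\qquad\text{for all }\Sigma\in\CC,\ K\in\R^{m\times n}.
\end{equation}
\end{enumerate}
\end{Thm}

\begin{proof}
Assume (i).
Proposition~\ref{prop:clarke} provides an active profile $\pi$ with $\nabla_Kv(K\opt,\Sigma^\pi)=0$.
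The first inequality in~\eqref{eq:saddle} holds because $\pi$ is active, and the second is Lemma~\ref{lem:known}.
Assume (iii).
Then $\vD(K)\geq v(K,\Sigma\opt)\geq v(K\opt,\Sigma\opt)=\vD(K\opt)$ for every $K$, which is (ii).
Finally, (ii) implies (i) because $\Ks$ is open and $\vD$ is locally Lipschitz~\cite[Prop.~2.3.2]{Clarke}.
\end{proof}

The theorem does not assert that a stationary gain exists, or even that $\Ks$ is nonempty.
We settle the second question by enlarging the radii continuously from zero.
The saddle point keeps the optimal gains bounded along the way.

\begin{Thm}[Minimax equality and simultaneous stabilization]\label{thm:minimax}
Let Assumption~\ref{as:r} hold. Then, with values in $[0,\infty]$,
\begin{equation}\label{eq:minimax}
\inf_K\,\sup_{\Sigma\in\CC}v(K,\Sigma)=\max_{\Sigma\in\CC}\,\inf_Kv(K,\Sigma).
\end{equation}
In particular, if each $\Sigma\in\CC$ is stabilized by some gain, then a single gain stabilizes all $\Sigma\in\CC$.
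\end{Thm}

\begin{proof}
If some model in $\CC$ cannot be stabilized, both sides are infinite.
Assume from now on that every model can be stabilized.

\emph{Step 1: Regularization.}
Fix $\delta>0$.
Add to the plant an additive block with input matrix $I$ and known covariance $\delta I$, and append $\sqrt\delta x_t$ and $\sqrt\delta u_t$ to $z_t$.
This does not affect stability.
The new cost $v_\delta$ satisfies $v_\delta\geq v$ and $v_\delta(K,\Sigma)\geq\delta^2\|K\|_F^2$, and it is jointly lower semicontinuous by~\eqref{eq:series}.
The function $\psi_\delta(\Sigma)=\inf_Kv_\delta(K,\Sigma)$ is finite and upper semicontinuous on $\CC$.
It therefore attains a finite maximum $\gamma_\delta$.

\emph{Step 2: Continuation.}
For $s\in[0,1]$, let $\CC(s)\subseteq\CC$ be the set of models with radii $s\epsilon_i$.
Let $\mathcal S$ be the set of $s$ for which one gain stabilizes all of $\CC(s)$.
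This is an interval containing $0$.
It is open in $[0,1]$, because a gain that stabilizes a compact set of models stabilizes a neighborhood of that set.

For $s\in\mathcal S$, the function $\sup_{\Sigma\in\CC(s)}v_\delta(\cdot,\Sigma)$ is lower semicontinuous, coercive, and somewhere finite.
So it has a minimizer $K_s$.
By~\eqref{eq:saddle} for the regularized plant, the minimum equals $\psi_\delta(\Sigma\opt)$ for some $\Sigma\opt\in\CC(s)$.
Hence
\begin{equation}\label{eq:apriori}
\delta^2\|K_s\|_F^2\leq\sup_{\Sigma\in\CC(s)}v_\delta(K_s,\Sigma)\leq\gamma_\delta,\qquad s\in\mathcal S.
\end{equation}
Let $\bar s=\sup\mathcal S>0$, and choose $s_k\uparrow\bar s$ such that $K_{s_k}$ converges to some $\bar K$.
For $\Sigma\in\CC(\bar s)$, the models $\Sigma^0+(s_k/\bar s)(\Sigma-\Sigma^0)$ lie in $\CC(s_k)$ and converge to $\Sigma$.
Lower semicontinuity and~\eqref{eq:apriori} give $v_\delta(\bar K,\Sigma)\leq\gamma_\delta$.
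So $\bar s\in\mathcal S$, and therefore $\mathcal S=[0,1]$.
Taking $s=1$ in~\eqref{eq:apriori}, we obtain $\vD\opt\leq\gamma_\delta$.

\emph{Step 3: Removing the regularization.}
As $\delta\downarrow0$, the functions $\psi_\delta$ decrease pointwise to $\inf_Kv(K,\cdot)$.
The sets $\{\Sigma\in\CC:\psi_\delta(\Sigma)\geq\vD\opt\}$ are compact and nested, and they are nonempty by Step~2.
A common point $\Sigma$ satisfies $\inf_Kv(K,\Sigma)\geq\vD\opt$.
The opposite inequality holds for every $\Sigma\in\CC$, which proves~\eqref{eq:minimax}.
\end{proof}

Thus, in the worst case, a designer who knows only $\CC$ does as well as one who is told the true distribution.
For regular data, the main properties of the LQR landscape~\cite{Fazel,Gravell} also carry over.

\begin{Cor}[Gradient dominance of $\vD$]\label{cor:regular}
Let Assumption~\ref{as:r} hold and let every $\Sigma\in\CC$ be stabilizable.
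Suppose that $W_{\Sigma^0}\succeq\alpha I$ and $[C\ \ D]\tr[C\ \ D]\succeq\alpha I$ for some $\alpha>0$.
Then $\vD$ is continuously differentiable on $\Ks$, has compact sublevel sets and a unique minimizer $K\opt$, and satisfies
\begin{equation}\label{eq:PL}
\vD(K)-\vD\opt\leq\frac{\vD\opt}{4\alpha^4}\,\|\nabla\vD(K)\|_F^2,\qquad K\in\Ks.
\end{equation}
Every solution of $\dot K=-\nabla\vD(K)$ that starts in $\Ks$ converges to $K\opt$, and its optimality gap decays at least as fast as $\exp(-4\alpha^4t/\vD\opt)$.
\end{Cor}

\begin{proof}
\emph{Differentiability.}
Fix $K\in\Ks$.
By Lemma~\ref{lem:gradient}, $\nabla_Kv(K,\Sigma^\pi)$ depends on $\pi$ only through the matrices $U_i[h_i\ \ F_{i,K}]$ and $E_iV_iE_i\tr$.
The pair $(U_i,V_i)$ of a block with $[h_i\ \ F_{i,K}]=0$ or $E_i=0$ affects neither the cost nor this gradient, so we omit such blocks from $\II$.
Let $\Pi_i$ and $\Pi_i'$ be the orthogonal projections onto the ranges of $[h_i\ \ F_{i,K}]$ and $E_i\tr$.
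Both nominal Gramians are positive definite, so $Z_i$ and $M_i$ are positive definite on these ranges.

Replacing $(U_i,V_i)$ by $(\Pi_iU_i\Pi_i,\Pi_i'V_i\Pi_i')$ preserves~\eqref{eq:bcH} and does not increase the norms.
By Lemma~\ref{lem:unique}, applied on the ranges, these compressions are the same for all active profiles and have unit norm.
If $r_i<\infty$, the pinching inequality
\[
\|\Pi_iU_i\Pi_i\|_{r_i}^{r_i}+\|(I-\Pi_i)U_i(I-\Pi_i)\|_{r_i}^{r_i}\leq\|U_i\|_{r_i}^{r_i}\leq1
\]
and $U_i\succeq0$ force $U_i=\Pi_iU_i\Pi_i$.
If $r_i=\infty$, monotonicity and uniqueness give $\Pi_iU_i\Pi_i=\Pi_i$, and then $U_i\preceq I$ gives $U_i\Pi_i=\Pi_i$.
In both cases, $U_i\Pi_i$ is the same for all active profiles.
So~\eqref{eq:subdiff} is a singleton throughout $\Ks$, and $\vD$ is continuously differentiable.

\emph{The minimizer.}
Since $W_{\Sigma^\pi}\succeq\alpha I$, Lemma~\ref{lem:kronecker}(b) and~\eqref{eq:series} show that $\vD$ is lower semicontinuous on $\R^{m\times n}$ and that $\vD(K)\geq\alpha^2\|K\|_F^2$.
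By Theorem~\ref{thm:minimax}, $\Ks\neq\varnothing$, so a minimizer $K\opt$ exists.
By~\eqref{eq:saddle}, every minimizer of $\vD$ minimizes $v(\cdot,\Sigma\opt)$.
At $(K\opt,\Sigma\opt)$ we have $S=0$ and $R\succ0$, so uniqueness follows from~\eqref{eq:difference}.

\emph{Gradient dominance.}
Let $\Sigma=\Sigma^\pi$ with $\pi\in\UU_K$, and evaluate $S$ and $R\succeq\alpha I$ at $(K,\Sigma)$.
Completing the square in~\eqref{eq:difference} gives
\[
\vD(K)-\vD\opt\leq v(K,\Sigma)-v(K\opt,\Sigma)\leq\langle Y_{K\opt,\Sigma},S\tr R^{-1}S\rangle\leq\alpha^{-1}\Trc(Y_{K\opt,\Sigma})\,\|S\|_F^2.
\]
Now $\alpha\Trc(Y_{K\opt,\Sigma})\leq\vD\opt$ and $\|\nabla\vD(K)\|_F=2\|SY_{K,\Sigma}\|_F\geq2\alpha\|S\|_F$.
This proves~\eqref{eq:PL}.
A solution of the gradient flow stays in a compact sublevel set.
The last claim then follows from~\eqref{eq:PL}, Gr\"onwall's inequality, and the uniqueness of $K\opt$.
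\end{proof}

\subsection{Distributional robustness against nonstationary noise}

So far, the adversary has used the same covariances at all times.
The quadratic mean, now taken over time, shows that this is no restriction.

\begin{Thm}[Saddle point of the unrestricted game]\label{thm:nonstationary}
Let Assumption~\ref{as:r} hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let the matrices $\Omega_{i,t}$ be independent and zero-mean, with covariances $\Sigma(t)\in\CC$ that vary arbitrarily with $t$.
Under any $K\in\Ks$, we have $\frac1N\sum_{t<N}\EE\|z_t\|^2\leq\vD(K)$ for all $N\geq1$.
\item Let $K\opt\in\Ks$ be Clarke stationary, and let the noise be i.i.d.\ Gaussian with the covariances $\Sigma\opt$ in~\eqref{eq:saddle}.
Then every causal controller satisfies $\liminf_N\frac1N\sum_{t<N}\EE\|z_t\|^2\geq\vD(K\opt)$.
\end{enumerate}
\end{Thm}

\begin{proof}
By~\eqref{eq:saddle}, $\nabla_Kv(K\opt,\Sigma\opt)=0$, so (b) follows from Lemma~\ref{lem:known}.

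For (a), let $Y_t=\EE[x_tx_t\tr]$ and $\tilde Z_{i,t}=h_ih_i\tr+F_{i,K}Y_tF_{i,K}\tr$.
For each $t$, choose a profile $(U_{i,t},V_{i,t})_{i}$ that satisfies~\eqref{eq:domination} for $\Sigma(t)$ and $\tilde Z_{i,t}$.
Put $a_{i,t}=\langle U_{i,t},\tilde Z_{i,t}\rangle$, and use the notation of Lemma~\ref{lem:mean}.
Then $Y_{t+1}\preceq\LL_0(Y_t)+W_{\Sigma^0}+\sum_j\epsilon_jE_jQ_{j,t}E_j\tr$.
By induction,
\begin{equation}\label{eq:convolution}
Y_t\preceq Y_{K,\Sigma^0}+\sum_{j\in\II}\epsilon_j\sum_{k=1}^{t}\LL_0^{k-1}(E_jQ_{j,t-k}E_j\tr).
\end{equation}
The CP maps $\TT_{ij,k}(V)=F_{i,K}\LL_0^{k-1}(E_jVE_j\tr)F_{i,K}\tr$, $k\geq1$, sum to $\TT_{ij}$.
Since $a_{i,t}^2=\langle P_{i,t},\tilde Z_{i,t}\rangle$, the relations~\eqref{eq:convolution}, \eqref{eq:choi}, and~\eqref{eq:mean} give
\[
\bar a_i^2\leq\frac1N\sum_{t<N}\langle P_{i,t},Z_i\rangle+\sum_j\epsilon_j\sum_{k\geq1}\frac1N\sum_{k\leq t<N}\langle P_{i,t},\TT_{ij,k}(Q_{j,t-k})\rangle\leq\bar a_i\,(b^{\bar\pi}+H^{\bar\pi}\bar a)_i.
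\]
Hence $\bar a\leq b^{\bar\pi}+H^{\bar\pi}\bar a$, the rows with $\bar a_i=0$ being trivial.
As $\rho(H^{\bar\pi})<1$, it follows that $\bar a\leq(I-H^{\bar\pi})^{-1}b^{\bar\pi}$.
Using~\eqref{eq:convolution} and~\eqref{eq:mean} once more, we obtain
\begin{align*}
\frac1N\sum_{t<N}\langle C_K\tr C_K,Y_t\rangle&\leq v(K,\Sigma^0)+\sum_j\frac{\epsilon_j}N\sum_{t<N}\langle M_j,Q_{j,t}\rangle\\
&\leq v(K,\Sigma^0)+(c^{\bar\pi})\tr\bar a\leq v(K,\Sigma^{\bar\pi})\leq\vD(K).\qedhere
\end{align*}
\end{proof}

\section{Certificates and obstructions for specific ambiguity sets}\label{sec:specific}

We now compare ambiguity sets on the two sides of the threshold.
For $r\geq2$, we give exact certificates.
For $r<2$, and then for KL and W2 balls, we show that Theorems~\ref{thm:stationary} and~\ref{thm:minimax} fail.

\subsection{Frobenius ambiguity set and larger exponents}

The Frobenius ball arises naturally from data.
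The empirical covariance $\hat\Sigma$ of $N$ independent samples of $\vc\Omega$ satisfies $\EE\|\hat\Sigma-\Sigma\|_F^2\leq\EE\|\Omega\|_F^4/N$, so a bound on the fourth moment yields a Frobenius confidence ball.

\begin{Prop}[Exact certificates]\label{prop:certificate}
Let Assumption~\ref{as:r} hold and let $K$ stabilize $\Sigma^0$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $K\in\Ks$, then $\vD(K)-v(K,\Sigma^0)$ is the value of the convex program
\begin{align*}
\max_{s_i,\ \hat P_i\succeq0,\ \hat Q_i\succeq0}\quad&\sum\nolimits_j\epsilon_j\langle M_j,\hat Q_j^{1/2}\rangle\\
\text{subject to}\quad&\|\hat P_i\|_{r_i/2}\leq s_i,\qquad\|\hat Q_i\|_{r_i/2}\leq s_i,\\
&s_i\leq\langle\hat P_i^{1/2},Z_i\rangle+\sum\nolimits_j\epsilon_j\langle\hat P_i^{1/2},\TT_{ij}(\hat Q_j^{1/2})\rangle,\qquad i\in\II.
\end{align*}
Moreover, $K\notin\Ks$ if and only if these constraints, with every $Z_i$ replaced by zero, have a solution with $\sum_is_i=1$.
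\item Suppose that $\II$ consists of one block with exponent $2$, and drop its index.
Then $K\in\Ks$ if and only if $\epsilon\|\TT\|<1$.
In that case, with $\mathbb A=I-\epsilon^2\TT^*\TT$ and $\mathbb B=I-\epsilon^2\TT\TT^*$,
\begin{equation}\label{eq:frobenius}
\vD(K)=v(K,\Sigma^0)+\epsilon\sqrt{\langle M,\mathbb A^{-1}M\rangle\langle Z,\mathbb B^{-1}Z\rangle}+\epsilon^2\langle M,\mathbb A^{-1}\TT^*Z\rangle.
\end{equation}
\end{enumerate}
\end{Prop}

\begin{proof}
(a) Lemma~\ref{lem:CS} shows that $(\hat P,\hat Q)\mapsto\hat P^{1/2}\otimes\hat Q^{1/2}$ and $\hat P\mapsto\hat P^{1/2}$ are concave in the Loewner order.
By~\eqref{eq:choi}, the program is convex.
Substitute $s_i=a_i^2$, $\hat P_i=(a_iU_i)^2$, and $\hat Q_i=(a_iV_i)^2$.
The program then maximizes $(c^\pi)\tr a$ over all $\pi\in\UU$ and $0\leq a\leq b^\pi+H^\pi a$.
For $K\in\Ks$, its value is thus $\max_\pi\varphi(\pi)$.
Also, $\rho(H^\pi)\geq1$ exactly when $a\leq H^\pi a$ for some nonzero $a\geq0$.
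Both claims now follow from Lemma~\ref{lem:kronecker}.

(b) Splitting into positive and negative parts gives $\langle U,\TT(V)\rangle\leq\langle|U|,\TT(|V|)\rangle$ for all symmetric $U,V$.
So $\max_\pi H^\pi=\epsilon\|\TT\|$, which proves the stability test.
We next claim that
\[
\max_\pi\varphi(\pi)=\max\big\{\langle M,Q\rangle\ :\ Q=Q\tr,\ \|Q\|_F\leq\epsilon\|Z+\TT(Q)\|_F\big\}.
\]
Given $\pi=(U,V)$, put $a=b^\pi/(1-H^\pi)$ and $Q=\epsilon aV$.
Then $\|Z+\TT(Q)\|_F\geq\langle U,Z+\TT(Q)\rangle=a$, so $Q$ is feasible, and its value is $\varphi(\pi)$.
Conversely, let $Q\neq0$ be feasible and put $a=\|Z+\TT(Q)\|_F$.
The profile $\pi=(|Z+\TT(Q)|/a,\ |Q|/(\epsilon a))$ satisfies $a\leq b^\pi+H^\pi a$, and hence $\langle M,Q\rangle\leq c^\pi a\leq\varphi(\pi)$.
This proves the claim.

After squaring, the constraint on $Q$ describes the ellipsoid
\[
\langle Q-Q_0,\mathbb A(Q-Q_0)\rangle\leq\epsilon^2\langle Z,\mathbb B^{-1}Z\rangle,\qquad Q_0=\epsilon^2\mathbb A^{-1}\TT^*Z.
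\]
Maximizing $\langle M,Q\rangle$ over it gives~\eqref{eq:frobenius}.
\end{proof}

For an additive block we have $Z=1$ and $\TT=0$.
Then~\eqref{eq:frobenius} reduces to the certificate $v(K,\Sigma^0)+\epsilon\|M\|_F$ of~\cite[Prop.~4.2]{source}.

\subsection{Schatten ambiguity sets with $r<2$}\label{sec:small}

Fix $r\in[1,2)$.
All plants in the rest of this section have two blocks.
The first is additive, with input matrix $I$ and known covariance $I$.
The second is multiplicative, with $\Omega_t\in\R^{p\times p}$ and $G=0$, and its covariance ranges over a set $\CC$.
We drop the block index and define $\Ks$ and $\vD$ from $\CC$ as before.

Let $\CC_r(\epsilon)\Let\{\Sigma\succeq0:\|\Sigma\|_r\leq\epsilon\}$.
For $0<\epsilon_-<\epsilon_+$, we say that $\CC$ is \emph{sandwiched} between $\epsilon_-$ and $\epsilon_+$ if $\CC\subseteq\CC_r(\epsilon_+)$ and every member of $\CC_r(\epsilon_-)$ lies below some member of $\CC$ in the Loewner order.
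The balls $\CC_r(\epsilon)$ with $\epsilon_-\leq\epsilon\leq\epsilon_+$ are examples.

\begin{Thm}[Failure below the threshold]\label{thm:negative}
For each $r\in[1,2)$, the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item There are a plant with $n=5$, $m=1$, $p=2$ and radii $\epsilon_-<\epsilon_+$ such that, for every sandwiched $\CC$, each model in $\CC$ is stabilizable but $\Ks=\varnothing$.
\item There are a plant of the same dimensions with $[C\ \ D]\tr[C\ \ D]\succ0$ and radii $\epsilon_-<\epsilon_+$ such that, for every sandwiched $\CC$, the cost $\vD$ has a local minimizer in $\Ks$ that is not global.
\item Given a graph on $p$ vertices and an integer $2\leq k\leq p$, one can compute in polynomial time a rational plant with $B=0$ and rational radii $\epsilon_-<\epsilon_+$ with the following property.
For every sandwiched $\CC$, we have $\Ks=\varnothing$ if the graph has a clique of size $k$, and $0\in\Ks$ otherwise.
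\end{enumerate}
In particular, for Schatten-$r$ balls it is NP-hard to decide whether a given gain is robustly stabilizing, and also whether such a gain exists.
\end{Thm}

\begin{proof}
For the balls $\CC_r(\epsilon)$, the nominal covariance of the multiplicative block is zero.
For Schur $A_K$ we thus have $\TT(V)=\sum_{j\geq0}J_jVJ_j\tr$ with $J_j=FA_K^jE$.
Put $\beta(K)=\max_{(U,V)\in\UU}\langle U,\TT(V)\rangle$.
By Lemma~\ref{lem:kronecker} and monotonicity, every sandwiched $\CC$ satisfies
\begin{equation}\label{eq:sandwich}
\{K:\rho(A_K)<1,\ \beta(K)<1/\epsilon_+\}\subseteq\Ks\subseteq\{K:\rho(A_K)<1,\ \beta(K)<1/\epsilon_-\}.
\end{equation}
In all our plants, $J_0=\Lambda I$ for a large number $\Lambda$, and the other $J_j$ do not depend on $\Lambda$.
Let $\kappa$ bound the norm of the map $V\mapsto\sum_{j\geq1}J_jVJ_j\tr$, and put
\[
q_K(\xi)\Let\sum_{j\geq1}(\xi\tr J_j\xi)^2,\qquad\eta\Let\frac{9\kappa^2}{(2-r)\Lambda^2}.
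\]
Since $r<2$, the term $J_0$ pushes the adversary toward $U=V=\xi\xi\tr$.
Precisely, Lemma~\ref{lem:concentration} shows that, for every profile and every unit leading eigenvector $\xi$ of $U$,
\begin{equation}\label{eq:profilebound}
\langle U,\TT(V)\rangle\leq\Lambda^2+q_K(\xi)+\eta.
\end{equation}
Together with the choice $U=V=\xi\xi\tr$, this gives
\begin{equation}\label{eq:beta}
0\leq\beta(K)-\Lambda^2-\max_{\|\xi\|=1}q_K(\xi)\leq\eta.
\end{equation}

\emph{The plant for (a) and (b).}
Here subscripts denote coordinates.
With $w=\Omega Fx\in\R^2$, and omitting the additive noise from the display, let
\[
x^+=(w_1,\ w_2,\ x_1,\ x_3,\ u),\qquad Fx=(\Lambda x_1+x_5,\ \Lambda x_2-x_4).
\]
For $K=(K_1,\dots,K_5)$, the matrix $A_K$ is Schur exactly when $|K_5|<1$.
The noiseless trajectory that starts at $E\xi$ has the inputs
\[
\mu_0=K_1\xi_1+K_2\xi_2,\quad\mu_1=K_3\xi_1+K_5\mu_0,\quad\mu_2=K_4\xi_1+K_5\mu_1,\quad\mu_j=K_5\mu_{j-1}\ \ (j\geq3).
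\]
We have $J_0\xi=\Lambda\xi$ and $J_2\xi=(\mu_1,-\xi_1)$, while $J_j\xi=(\mu_{j-1},0)$ for all other $j$.
Therefore
\[
q_K(\xi)=\xi_1^2\Big(\mu_0^2+(\mu_1-\xi_2)^2+\sum\nolimits_{j\geq2}\mu_j^2\Big).
\]
We record three facts, in which $\xi$ is a unit vector.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item Averaging over $\xi=(1,\pm1)/\sqrt2$ gives $\max_\xi q_K(\xi)\geq\frac14\big(K_2^2+(K_2K_5-1)^2\big)$.
This bound equals $\frac{16}{64}$ if $K_2=0$.
For any $K_2$ and $|K_5|<1$, it is at least $\frac1{4(1+K_5^2)}>\frac8{64}$.
\item For each $\xi$, some gain $K=(0,0,\sigma,0,0)$ with $|\sigma|\leq4$ satisfies $q_K(\xi)=\xi_1^2(\sigma\xi_1-\xi_2)^2\leq\frac4{64}$.
Take $\sigma=0$ if $|\xi_1|\leq\frac14$, and $\sigma=\xi_2/\xi_1$ otherwise.
\item The gains $K^\pm=\pm(0,\frac38,0,0,\frac12)$ satisfy $q_{K^\pm}(\xi)=\big(\frac{36}{256}+\frac{169}{256}+\frac3{256}\big)\xi_1^2\xi_2^2\leq\frac{13}{64}$.
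\end{enumerate}
The gains in (F2) and (F3) form a compact set on which $A_K$ is Schur.
So one $\kappa$ serves them all, and we fix $\Lambda$ such that $\eta\leq\frac1{64}$.
The lower bound in~\eqref{eq:beta} does not involve $\kappa$, and it holds for every gain with Schur $A_K$.

(a) Let $1/\epsilon_+=\Lambda^2+\frac6{64}$ and $1/\epsilon_-=\Lambda^2+\frac8{64}$.
By (F1), \eqref{eq:beta}, and~\eqref{eq:sandwich}, the set $\Ks$ is empty.
By (F2) and~\eqref{eq:profilebound}, each profile admits a gain with Schur $A_K$ and $\langle U,\TT(V)\rangle\leq\Lambda^2+\frac5{64}<1/\epsilon_+$.
By Lemma~\ref{lem:kronecker}(a), each Kronecker model $\epsilon_+U\otimes V$ is therefore stabilizable.
By Lemma~\ref{lem:stabilizable}, so is each model in $\CC_r(\epsilon_+)\supseteq\CC$.

(b) Let $1/\epsilon_+=\Lambda^2+\frac{15}{64}$ and $1/\epsilon_-=\Lambda^2+\frac{16}{64}$.
By (F3), both $K^+$ and $K^-$ belong to $\Ks$.
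By (F1), no gain with $K_2=0$ does.
Take $z=(u-K^+x,\ \delta x)$ with $\delta>0$.
Then $\vD$ is lower semicontinuous by~\eqref{eq:series}, and $\vD(K)\geq\|K-K^+\|_F^2$ because $Y_{K,\Sigma}\succeq I$.
Hence $\vD$ attains a finite minimum over the half-space $\{K_2\leq0\}$, which contains $K^-$.
The minimizer has $K_2<0$, so it is a local minimizer of $\vD$.
Its cost is at least $(3/8)^2$.
On the other hand, $\vD(K^+)=\delta^2\sup_{\Sigma\in\CC}\Trc(Y_{K^+,\Sigma})$.
This supremum is finite, because $K^+$ stabilizes the compact set $\CC_r(\epsilon_+)$.
For small $\delta$, the local minimizer is therefore not global.

(c) Let $J_1,\dots,J_L$ list the matrices $e_ie_j\tr$ over all ordered pairs $(i,j)$ of adjacent vertices, where the $e_i$ are the coordinate vectors.
Let the state be a shift register that stores the last $L+1$ values of $w=\Omega Fx\in\R^p$.
Set $B=0$ and $F=[\Lambda I\ \ J_1\ \cdots\ J_L]$.
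Then $FA^jE=J_j$ for $j\leq L$ and $FA^jE=0$ for $j>L$.
We may take $\kappa=p$, which bounds the norm of the adjacency matrix.
The Motzkin--Straus theorem~\cite{MotzkinStraus} states that
\[
\max_{\|\xi\|=1}q_K(\xi)=\max_{\|\xi\|=1}\sum\nolimits_{(i,j)\text{ adjacent}}\xi_i^2\xi_j^2=1-\frac1\omega,
\]
where $\omega$ is the clique number.
Choose $\Lambda=6p^2\lceil(2-r)^{-1/2}\rceil$, so that $\eta\leq1/(4p^2)$.
Set
\[
1/\epsilon_-=\Lambda^2+1-1/k,\qquad1/\epsilon_+=1/\epsilon_--1/(2p^2).
\]
If $\omega\geq k$, then~\eqref{eq:beta} gives $\beta(K)\geq1/\epsilon_-$ for all $K$.
If $\omega<k$, then $1/\omega-1/k\geq1/p^2$, and so $\beta(K)\leq1/\epsilon_--3/(4p^2)<1/\epsilon_+$.
The claim follows from~\eqref{eq:sandwich}.
\end{proof}

For $r=1$, part (c) is a form of the known hardness of optimizing biquadratic forms~\cite{Gurvits}.
Combining the theorem with Section~\ref{sec:DR}, we obtain the exact threshold.

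\begin{Cor}[Sharp threshold]\label{cor:threshold}
Let all blocks have the same exponent $r\in[1,\infty]$. The following are equivalent.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $r\geq2$.
\item For all plants, nominal covariances, and radii, every local minimizer of $\vD$ in $\Ks$ is global.
\item For all plants, nominal covariances, and radii, stabilizability of each model in $\CC$ implies $\Ks\neq\varnothing$.
\end{enumerate}
\end{Cor}

\begin{proof}
Theorems~\ref{thm:stationary} and~\ref{thm:minimax} show that (i) implies (ii) and (iii).
Theorem~\ref{thm:negative} shows that both fail for $r<2$.
\end{proof}

\subsection{KL and W2 ambiguity sets}

We keep the plants of Section~\ref{sec:small} and let $\mathsf P_0=\mathcal N(0,\sigma^2I)$ on $\R^{p^2}$, with $\sigma>0$.
As in~\cite[Sec.~4]{source}, the law $\mathsf P$ of $\vc\Omega_t$ now ranges over the zero-mean distributions with finite covariance that satisfy
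\[
\mathrm{KL}(\mathsf P\,\|\,\mathsf P_0)\leq\varrho\qquad\text{or, respectively,}\qquad\mathrm{W}_2(\mathsf P,\mathsf P_0)^2\leq\varrho.
\]
Let $\CC^{\mathrm{KL}}$ and $\CC^{\mathrm W}$ be the corresponding sets of covariances.

\begin{Thm}[Failure for KL and W2 balls]\label{thm:KLW2}
For each of these two families, the following hold.
There is an instance in which every model is stabilizable but $\Ks=\varnothing$.
There is an instance in which $\vD$ has a non-global local minimizer.
With $\sigma^2$ and $\varrho$ as part of the input, it is NP-hard to decide whether a given gain is robustly stabilizing, and also whether such a gain exists.
\end{Thm}

\begin{proof}
We apply Theorem~\ref{thm:negative} with $r=1$.
Given $\epsilon_-<\epsilon_+$, it suffices to choose $\sigma^2$ and $\varrho$, as fixed rational functions of $\epsilon_\pm$ and $p$, such that the set of covariances is sandwiched.
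Put
\[
\tau=\tfrac12(1-\epsilon_-/\epsilon_+),\qquad\sigma^2=\tau^2\epsilon_+/p^2.
\]

\emph{KL ball.}
Take $\varrho=\epsilon_-/(2\sigma^2)$.
Let $\mathsf P$ have covariance $\Sigma$, and let $\lambda_1,\dots,\lambda_{p^2}$ be the eigenvalues of $\Sigma/\sigma^2$.
Gaussians maximize entropy for a given covariance, so
\[
2\,\mathrm{KL}(\mathsf P\,\|\,\mathsf P_0)\geq\sum\nolimits_i(\lambda_i-1-\log\lambda_i),
\]
with equality for Gaussian $\mathsf P$.
If $\Sigma'\succeq0$ and $\Trc\Sigma'\leq\epsilon_-$, the law $\mathcal N(0,\Sigma'+\sigma^2I)$ thus has divergence at most $\Trc\Sigma'/(2\sigma^2)\leq\varrho$.
Hence $\Sigma'$ lies below a member of $\CC^{\mathrm{KL}}$.
Conversely, $\log(\tau\lambda)\leq\tau\lambda-1$ implies $\lambda-1-\log\lambda\geq(1-\tau)\lambda-1/\tau$.
So each $\Sigma\in\CC^{\mathrm{KL}}$ satisfies
\[
(1-\tau)\Trc\Sigma\leq2\sigma^2\varrho+\sigma^2p^2/\tau=\epsilon_-+\tau\epsilon_+=(1-\tau)\epsilon_+.
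\]

\emph{W2 ball.}
Take $\varrho=(1-\tau)^2\epsilon_+\geq\epsilon_-$.
Coupling by an independent increment shows that $\mathrm W_2(\mathcal N(0,\Sigma'+\sigma^2I),\mathsf P_0)^2\leq\Trc\Sigma'$.
So each $\Sigma'\in\CC_1(\epsilon_-)$ lies below a member of $\CC^{\mathrm W}$.
Conversely, the triangle inequality gives $\sqrt{\Trc\Sigma}\leq\sqrt\varrho+\sigma p=\sqrt{\epsilon_+}$ for all $\Sigma\in\CC^{\mathrm W}$.
\end{proof}

\section{Final Remarks}\label{sec:final}

With additive noise, the choice among spectral, Frobenius, KL, and W2 ambiguity changes only the performance certificate.
With random system matrices, it decides the nature of the synthesis problem.
Spectral and Frobenius balls, and all Schatten balls between them, always give a benign landscape, a minimax equality, and simultaneous stabilization.
KL balls, W2 balls, and Schatten balls with a smaller exponent do not.
Three limitations of these results should be noted.

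\textbf{Shape and timing of the ambiguity.}
Each ball is taken in the full covariance space of its block.
Weighted norms whose weights are Kronecker products can be absorbed into $E_i$, $F_i$, and $G_i$, but general ellipsoids are not covered.
The blocks must be independent.
In Theorem~\ref{thm:nonstationary}, the laws may depend on time but not on the realized state.

\textbf{Computation.}
For $r\geq2$, we have obtained convex certificates and, for regular data, a globally convergent gradient flow.
We have not proved a bit-complexity bound for synthesis.
The hardness results are worst-case statements, and the KL construction uses a radius that grows polynomially with the dimension.
They do not exclude good behavior at small radii.

\textbf{Output feedback.}
Proposition~\ref{prop:clarke} uses only the smooth dependence of the closed-loop matrices on the controller.
Its proof therefore applies to structured and dynamic output feedback as well: a Clarke stationary controller is stationary for one worst-case model.
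Passing from there to global optimality would require a counterpart of Lemma~\ref{lem:known}, which we have only for state feedback.

\appendix

\section{Auxiliary results}\label{app}

\subsection{Stabilizability of Kronecker models}

Lemma~\ref{lem:kronecker} concerns a fixed gain.
The next result is its counterpart for a gain that may depend on the model.

\begin{Lem}[Stabilizability]\label{lem:stabilizable}
Let $r_i\in[1,\infty]$.
If $\Sigma^\pi$ is stabilizable for every $\pi\in\UU$, then every $\Sigma\in\CC$ is stabilizable.
\end{Lem}

\begin{proof}
For $\Gamma\succeq0$ of size $n+m$, with leading $n\times n$ block $\Gamma_{11}$, put
\[
\Psi_\Sigma(\Gamma)\Let\Gamma_{11}-[A\ \ B]\Gamma[A\ \ B]\tr-\sum\nolimits_iE_i\Phi_{\Sigma_i}\big([F_i\ \ G_i]\Gamma[F_i\ \ G_i]\tr\big)E_i\tr.
\]
The model $\Sigma$ is stabilizable exactly when $\Psi_\Sigma(\Gamma)\succ0$ for some $\Gamma\succeq0$.
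Indeed, if $K$ stabilizes $\Sigma$, take $\Gamma=\left[\begin{smallmatrix}I\\K\end{smallmatrix}\right]Y\left[\begin{smallmatrix}I\\K\end{smallmatrix}\right]\tr$ with $Y=(I-\LL_{K,\Sigma})^{-1}(I)$.
Conversely, $\Psi_\Sigma(\Gamma)\succ0$ implies $\Gamma_{11}\succ0$.
The gain $K=\Gamma_{21}\Gamma_{11}^{-1}$ then satisfies $\left[\begin{smallmatrix}I\\K\end{smallmatrix}\right]\Gamma_{11}\left[\begin{smallmatrix}I\\K\end{smallmatrix}\right]\tr\preceq\Gamma$, and hence $\LL_{K,\Sigma}(\Gamma_{11})\prec\Gamma_{11}$.

Suppose that $\Sigma\in\CC$ is not stabilizable.
The convex cone $\{\Psi_\Sigma(\Gamma):\Gamma\succeq0\}$ is then disjoint from the open cone of positive definite matrices.
By separation, some nonzero $P\succeq0$ satisfies $\langle P,\Psi_\Sigma(\Gamma)\rangle\leq0$ for all $\Gamma\succeq0$.
The proof of~\eqref{eq:domination}, with the two Kronecker factors interchanged, gives a profile $\pi$ such that
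\[
\Phi^*_{\Sigma_i}(E_i\tr PE_i)\preceq\Phi^*_{\Sigma_i^\pi}(E_i\tr PE_i)\quad\text{for all }i.
\]
Thus $\langle P,\Psi_{\Sigma^\pi}(\Gamma)\rangle\leq\langle P,\Psi_\Sigma(\Gamma)\rangle\leq0$ for all $\Gamma\succeq0$, and $\Sigma^\pi$ is not stabilizable.
\end{proof}

\subsection{Concentration below the threshold}

For $r=2$, the function $\langle U,V\rangle$ is maximized by every pair $U=V$ of unit norm.
For $r<2$, only pairs of rank one remain, and the next lemma quantifies this.

\begin{Lem}[Concentration]\label{lem:concentration}
Let $1\leq r<2$, $\Lambda>0$, and $\|\TT'\|\leq\kappa$.
Let $U,V\succeq0$ satisfy $\|U\|_r\leq1$ and $\|V\|_r\leq1$, and let $\xi$ be a unit eigenvector of $U$ for its largest eigenvalue.
Then
\[
\Lambda^2\langle U,V\rangle+\langle U,\TT'(V)\rangle\leq\Lambda^2+\langle\xi\xi\tr,\TT'(\xi\xi\tr)\rangle+\frac{9\kappa^2}{(2-r)\Lambda^2}.
\]
\end{Lem}

\begin{proof}
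Both $U$ and $V$ have Frobenius norm at most one.
So we can write $\langle U,V\rangle=1-(2-r)s^2$ with $s\geq0$, and then $\|U-V\|_F^2\leq2(2-r)s^2\leq2s^2$.
Let $\lambda\in[0,1]$ be the largest eigenvalue of $U$.
Since $0<2-r\leq1$, Bernoulli's inequality gives
\[
1-2(2-r)s^2\leq\langle U,V\rangle^2\leq\|U\|_F^2\leq\lambda^{2-r}\|U\|_r^r\leq1-(2-r)(1-\lambda).
\]
Hence $1-\lambda\leq2s^2$.
It follows that $\|U-\xi\xi\tr\|_F^2\leq2(1-\lambda)\leq4s^2$, and so $\|V-\xi\xi\tr\|_F\leq4s$.
Therefore $\langle U,\TT'(V)\rangle\leq\langle\xi\xi\tr,\TT'(\xi\xi\tr)\rangle+6\kappa s$.
The claim follows because $6\kappa s-(2-r)\Lambda^2s^2\leq9\kappa^2/((2-r)\Lambda^2)$ for all $s$.
\end{proof}

\end{document}
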